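\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb}
\newtheorem{thm}{Theorem}
\newtheorem{cor}{Corollary}
\newtheorem{lem}{Lemma}
\newtheorem{defn}{Definition}
\newtheorem{expl}{Example}
\newcommand{\ff}{\mathbb F}
\DeclareMathOperator{\wdeg}{wdeg}
\DeclareMathOperator{\ord}{ord}
\DeclareMathOperator{\mult}{mult}

\title{Converse Bounds for Algebraic Soft-Decision Decoding of Reed-Solomon Codes on Additive Channels}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Algebraic soft-decision decoding (ASD) of Reed-Solomon codes is usually analyzed through a condition on the score of the transmitted codeword. The condition is sufficient but not necessary, so it leaves open which rates the decoder really attains. We settle this for memoryless additive noise, for the decoder that factors an interpolation polynomial of least weighted degree, and for multiplicities of size $o(\sqrt{n/\log n})$ assigned as arbitrary functions of the position, the hypothesized error value and the reliabilities. Let $\gamma$ be the collision probability of the noise. Rates below $\gamma$ are known to be achievable. We prove that at every fixed rate above $\gamma$, the transmitted codeword is on the list with probability tending to zero, exponentially in the length $n$ if the multiplicities are bounded. This holds for every finite field and every set of evaluation points. In particular, Guruswami-Sudan decoding with such multiplicities fails on the $q$-ary symmetric channel beyond the Johnson radius. For multiplicities of unrestricted size $\lambda$ we prove a weaker statement: above $\gamma$, with high probability the order of the transmitted codeword as a root is $O(\lambda\log n/\sqrt n)$.
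\end{abstract}

\section{Introduction}

The list decoder of Guruswami and Sudan (GS) \cite{GS} for Reed-Solomon (RS) codes fits a bivariate polynomial $Q(X,Y)$ to the received word and returns the messages $f$ for which $Y-f(X)$ divides $Q$. Koetter and Vardy \cite{KV} developed it into algebraic soft-decision decoding (ASD), in which $Q$ has zeros whose multiplicities reflect the channel probabilities. Success is guaranteed when the score of the transmitted codeword exceeds a bound on the degree of $Q$ obtained by counting equations and unknowns. Much of the later work on multiplicity assignments and error exponents, for instance \cite{EM,KO,RK}, optimizes this guarantee.

Duggan and Barg \cite{DB} studied ASD for additive noise with distribution $p$. For large multiplicities, their list-decoding error exponent is positive up to the rate $\gamma=\sum_a p(a)^2$. They point out that when the score condition is violated, the codeword may or may not be on the list, and that no description of the decoding regions is known. This suggests the question studied here: \emph{can the decoder itself work at rates above $\gamma$?}

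There is reason to think that it might. On an additive channel the interpolation points can lie on a few parallel curves. The constraints may then be highly dependent, and the decoder may work at rates well above what counting predicts (Example~\ref{ex:type}). Related savings in the degree of $Q$ appear in \cite{CBM} for errors of low weight and in \cite{AC} for lists that are affine subspaces.

Known limitations do not decide the question. Superpolynomial lists just beyond the GS bounds were constructed for list recovery by Guruswami and Rudra \cite{GR}, and for list decoding by Alrabiah, Goyal and Guruswami \cite{AGG}. These results concern special received words, fields and rates. In large characteristic, RS codes are efficiently list decodable up to capacity by interpolation in additional variables \cite{BCPZZ,HKS}, so superpolynomial lists cannot be the general obstruction. Lower bounds on the degree of a curve with prescribed multiple points are the subject of Nagata's conjecture, a proof of which is announced in \cite{OA}. That statement concerns very general complex points. Moreover, a lower bound on the degree of $Q$ does not show that a given factor is absent. We know of no earlier converse for the actual output of ASD under random noise.

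In Section~\ref{sec:nec} we derive a deterministic necessary condition for success. It has the form of the score condition, with the multiplicity matrix replaced by a matrix that counts redundant constraints. In Section~\ref{sec:prob} we deduce a strong converse at rate $\gamma$ for multiplicities of size $o(\sqrt{n/\log n})$ that are assigned to error values. The result allows reliability information, and it extends to arbitrary memoryless channels when a random coset of the code is used. Section~\ref{sec:large} treats multiplicities of any size. There we bound the order of the transmitted codeword as a root of $Q$, but we do not prove that this order is zero.

The proofs borrow several ideas. Reduced bases of the interpolation module are standard in fast decoding \cite{AL}. Our subspaces of low-degree polynomials play the role of the Harder-Narasimhan filtration in Diophantine approximation \cite{FW}. Bounding multiplicities by intersecting members of a moving family is familiar from the theory of Seshadri constants \cite{EL}. The probabilistic step is an instance of the principle that a stable procedure cannot overfit \cite{BE}.

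\section{Decoding of RS Codes}

\subsection{Notation}

Fix distinct points $x_1,\dots,x_n\in\ff_q$ and $2\le k\le n$. The RS code consists of the vectors $c=(f(x_1),\dots,f(x_n))$ with $f\in\ff_q[X]$ and $\deg f<k$. Put
\[
\kappa=k-1,\qquad \rho=\kappa/n,\qquad v(X)=\prod_{i=1}^n(X-x_i).
\]
Thus $\rho$ differs from the rate by $1/n$. The weighted degree is defined by $\wdeg X^aY^j=a+\kappa j$.

The received vector is $y=c+e$. The errors $e_i$ are independent of each other and of $c$, and $e_i$ has distribution $p_i$. For an array $g=(g_i(a))$ indexed by positions $i$ and symbols $a\in\ff_q$, write $\|g\|^2=\sum_{i,a}g_i(a)^2$. The only channel statistic we need is the collision probability
\[
\gamma=\frac1n\sum_{i=1}^n\sum_{a\in\ff_q}p_i(a)^2 .
\]
Since the $p_i$ may differ, generalized RS codes are covered as well: divide each coordinate by its column multiplier.

\subsection{The ASD Algorithm}

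\begin{defn}\label{def:assign}
Let $\lambda$ be a positive integer. An \emph{assignment of size $\lambda$} is a family of functions $m_i:\ff_q\to\{0,\dots,\lambda\}$, fixed before $e$ is drawn. An \emph{interpolation polynomial} is a nonzero $Q(X,Y)$ that has multiplicity at least $m_i(a)$ at $(x_i,y_i-a)$ for all $i$ and $a$, and satisfies $\deg_YQ\le\ell$. Here $1\le\ell\le\infty$ is an optional cap on the list size.
\end{defn}

Let $d$ be the least weighted degree of an interpolation polynomial. Since $v^\lambda$ is one, $d\le\lambda n$. The decoder chooses any interpolation polynomial $Q$ of weighted degree $d$ and lists all messages $f$ with $(Y-f)\mid Q$.

GS decoding is the case $m_i(0)=\lambda$ and $m_i(a)=0$ for $a\neq0$. The proportional assignment used in \cite{DB} is $m_i(a)=\lfloor\lambda p_i(a)\rfloor$. Any other rule that computes the $m_i$ from $p_1,\dots,p_n$ is allowed. Some restriction on the dependence on $y$ is unavoidable, because an unrestricted rule could perform maximum likelihood decoding and place its multiplicities on the result.

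\subsection{The Sufficient Condition}

\begin{lem}[\cite{KV}]\label{lem:KV}
Let $\ell=\infty$. Then $d^2\le\kappa\sum_{i,a}m_i(a)(m_i(a)+1)$. If the score $\sum_im_i(e_i)$ exceeds $d$, then the transmitted codeword is on the list.
\end{lem}

\begin{expl}\label{ex:type}
Let $q$ be even and consider a typewriter channel with $e_i\in\{0,1\}$. Take $m_i(0)=m_i(1)=1$ and all other multiplicities zero. The score is $n$, so the bound of Lemma~\ref{lem:KV} guarantees success for $\rho<1/4$. An exact count of monomials gives no guarantee for $\rho\ge1/3$, because there are then $2n$ constraints and at most $2n$ monomials of weighted degree below $n$. However, $(Y-f)(Y-f-1)$ is an interpolation polynomial. Hence $d\le2\kappa$, and decoding always succeeds for $\rho<1/2$.
\end{expl}

\section{A Necessary Condition for Success}\label{sec:nec}

\subsection{Setting}

The substitution $Y\mapsto Y+f(X)$ preserves multiplicities, $Y$-degrees and weighted degrees. In all proofs we may therefore take $f=0$ and $y=e$, so that success means $Y\mid Q$. We work over the algebraic closure $\Omega$ of $\ff_q$. This does not change $d$, since the constraints are linear equations over $\ff_q$.

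Put $K=\Omega(X)$ and $L=\min(\ell,\lfloor2\lambda/\rho\rfloor)$. Let $V$ be the space of polynomials in $K[Y]$ of degree at most $L$. It contains every interpolation polynomial of weighted degree at most $2\lambda n$. For a $K$-subspace $W\subseteq V$, let $W^\circ=W\cap\Omega[X,Y]$. For $\beta\in\Omega$ define
\[
\Lambda_i(\beta)=\{Q\in V^\circ:\ \mult_{(x_i,\beta-a)}Q\ge m_i(a)\text{ for all }a\in\ff_q\},
\qquad
\Lambda=\bigcap_{i=1}^n\Lambda_i(e_i).
\]
These are free $\Omega[X]$-modules of rank $L+1$, since $(X-x_i)^\lambda V^\circ\subseteq\Lambda_i(\beta)$ and $v^\lambda V^\circ\subseteq\Lambda$. If $M$ is one of these modules or $V^\circ$, then $M/(W\cap M)$ is torsion free, so $W\cap M$ is a direct summand of $M$.

\begin{defn}
For a subspace $W\subseteq V$, let
\[
C_i(W,\beta)=\dim_\Omega W^\circ/(W\cap\Lambda_i(\beta)),\qquad
C_i(W)=\max_{\beta\in\Omega}C_i(W,\beta).
\]
The \emph{redundancy matrix} $G^W$ has the entries $G_i^W(\beta)=C_i(W)-C_i(W,\beta)$.
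\end{defn}

Thus $C_i(W,\beta)$ is the number of independent constraints that position $i$ imposes on polynomials in $W$ when the error equals $\beta$. The entry $G_i^W(\beta)\ge0$ is the number saved in comparison with the worst error value. For a given $W$, the matrix $G^W$ does not depend on $e$. In the norm $\|G^W\|$ we sum over $\beta\in\ff_q$ only.

\subsection{The Score of the Redundancy Matrix}

\begin{thm}\label{thm:nec}
Fix any error vector $e$, a real number $h\ge0$ and an integer $s\ge1$. Suppose that a subspace $W$ of dimension $r\ge1$ is spanned by elements of $\Lambda$ that are divisible by $Y^s$ and have weighted degree at most $d+h$. Then the number
\[
D=\sum_{i=1}^nG_i^W(e_i)+rh
\]
satisfies $D\ge\sqrt\kappa\,\|G^W\|$ and $D\ge\kappa rs$.
\end{thm}

\begin{IEEEproof}
We translate $W$ in the $Y$ direction by a variable $T$ and take the coordinates of the translate with respect to a basis of $\Lambda$. This will give curves in the $(X,T)$-plane with multiplicities $G^W$, weighted degree at most $D$, and no common component.

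\emph{Step 1: Construction.}
Choose a basis $Q_0,\dots,Q_L$ of $\Lambda$ that minimizes the sum of the degrees $d_j=\wdeg Q_j$. Each $d_j$ is at least $d$. The top weighted-homogeneous parts of the $Q_j$, evaluated at $X=1$, are linearly independent over $\Omega$. Indeed, a dependence would allow us to lower the largest $d_j$ involved in it.

For $A_1,\dots,A_r\in V$ put
\[
[A_1,\dots,A_r]=\det\big(A_j(X,Y_l)\big)_{j,l=1}^r ,
\]
and give each of the variables $Y_1,\dots,Y_r,T$ the weight $\kappa$. For an $r$-subset $J\subseteq\{0,\dots,L\}$, let $Q_J$ be the bracket of the $Q_j$ with $j\in J$. The top parts of the $Q_J$ at $X=1$ are the brackets of the top parts of the $Q_j$, so they too are linearly independent. Hence
\begin{equation}\label{eq:red}
\wdeg\sum_Ja_JQ_J=\max_J\Big(\deg a_J+\sum_{j\in J}d_j\Big)\qquad(a_J\in K).
\end{equation}

Let $\omega$ be the bracket of a basis of $W^\circ$. Since $W^\circ$ is a direct summand of $V^\circ$, the polynomial $\omega(x,Y_1,\dots,Y_r)$ is nonzero for every $x\in\Omega$. Since $v^\lambda V^\circ\subseteq\Lambda$, there is a unique expansion
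\begin{equation}\label{eq:exp}
\omega(X,Y_1+T,\dots,Y_r+T)=\sum_Ju_J(X,T)\,Q_J,\qquad u_J\in\Omega[X,T,1/v].
\end{equation}
Let $\nu_i$ be the largest pole order of the $u_J$ along $X=x_i$, and put
\[
P_J(X,T)=u_J(X,T)\prod_{i=1}^n(X-x_i)^{\nu_i}.
\]
The $P_J$ are polynomials, and no $X-x_i$ divides all of them. They have no common zero $(x,t)$ with $v(x)\ne0$, because (\ref{eq:exp}) would then give $\omega(x,Y_1,\dots,Y_r)=0$. So they have only finitely many common zeros.

\emph{Step 2: Multiplicities.}
We claim that for all $i$ and all $t\in\Omega$,
\begin{equation}\label{eq:mult}
\nu_i=C_i(W),\qquad \min_J\mult_{(x_i,t)}P_J=G_i^W(e_i+t).
\end{equation}
Let $O$ be the local ring of $\Omega[X]$ at $x_i$. The factors $X-x_j$ with $j\ne i$ are units in $O$, so $Q_0,\dots,Q_L$ form an $O$-basis of $\Lambda_i(e_i)\otimes O$. Take any $z\in\Omega$ and put $\theta=t+z(X-x_i)$. The substitution $Y\mapsto Y-\theta$ preserves multiplicities and moves zeros on the line $X=x_i$ by $t$. Therefore the polynomials $Q_j(X,Y-\theta)$ form an $O$-basis of $\Lambda_i(e_i+t)\otimes O$. By (\ref{eq:exp}), the coordinates of $\omega$ with respect to the brackets of this basis are $u_J(X,\theta)$.

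Write $C=C_i(W,e_i+t)$. The quotient $W^\circ/(W\cap\Lambda_i(e_i+t))$ has dimension $C$ and is annihilated by a power of $X-x_i$. By the Smith normal form, the bracket of a basis of $W\cap\Lambda_i(e_i+t)$ is a nonzero constant times $(X-x_i)^C\omega$. This module is a direct summand of $\Lambda_i(e_i+t)$, so the coordinates of its bracket lie in $O$ and at least one is a unit. It follows that
\[
\min_J\ord_{X=x_i}P_J\big(X,\,t+z(X-x_i)\big)=\nu_i-C_i(W,e_i+t)
\]
for every slope $z$. The multiplicity of a polynomial at a point is the least order of its restrictions to the nonvertical lines through that point. Hence the right side equals $\min_J\mult_{(x_i,t)}P_J$. This number is nonnegative, and by Step~1 it is zero for all but finitely many $t$. Both parts of (\ref{eq:mult}) follow.

\emph{Step 3: Degrees.}
Choose a $K$-basis $A_1,\dots,A_r$ of $W$ from the given spanning elements. For every $i$ these elements lie in $W\cap\Lambda_i(e_i)$. Their bracket is therefore a nonzero multiple of $\omega\prod_i(X-x_i)^{C_i(W,e_i)}$ by a polynomial in $X$. Its weighted degree is at most $r(d+h)$, and $C_i(W,e_i)=\nu_i-G_i^W(e_i)$. Thus
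\[
\wdeg\omega+\sum_i\nu_i\le rd+D.
\]
The coefficient of $T^j$ on the left of (\ref{eq:exp}) has weighted degree at most $\wdeg\omega-\kappa j$. By (\ref{eq:red}), the coefficient of $T^j$ in $u_J$ has degree at most $\wdeg\omega-\kappa j-rd$. Consequently
\begin{equation}\label{eq:deg}
\wdeg P_J\le D\quad\text{for all }J.
\end{equation}
Moreover, $(Y_1\cdots Y_r)^s$ divides $\omega$, so the left side of (\ref{eq:exp}) has degree at least $rs$ in $T$. The same is then true of some $P_J$, and (\ref{eq:deg}) gives $D\ge\kappa rs$.

\emph{Step 4: Intersection.}
The $P_J$ have no common factor and $\Omega$ is infinite, so their $\Omega$-span contains coprime nonzero polynomials $P$ and $P'$. A local intersection number is at least the product of the two multiplicities \cite[Ch.~3]{FU}. By (\ref{eq:mult}),
\[
I:=\dim_\Omega\Omega[X,T]/(P,P')\ge\|G^W\|^2 .
\]
Substitute $T=Z^\kappa$. The ring $\Omega[X,Z]$ is free of rank $\kappa$ over $\Omega[X,T]$, so its quotient by $P(X,Z^\kappa)$ and $P'(X,Z^\kappa)$ has finite dimension $\kappa I$. By (\ref{eq:deg}), these two polynomials have total degree at most $D$. B\'ezout's theorem gives $\kappa I\le D^2$, as required.
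\end{IEEEproof}

\begin{expl}
In Example~\ref{ex:type}, let $W$ be spanned by $Y(Y+1)$. Position $i$ imposes no constraint on $W$ if $\beta\in\{0,1\}$, and one constraint otherwise. Hence $G_i^W(0)=G_i^W(1)=1$ and $\|G^W\|^2=2n$. If $Y(Y+1)$ has least degree, Theorem~\ref{thm:nec} with $h=0$ gives $n\ge\sqrt{2\kappa n}$, that is, $\rho\le1/2$.
\end{expl}

\section{Probability of Successful Decoding}\label{sec:prob}

In Lemma~\ref{lem:block} and Theorems~\ref{thm:main} and~\ref{thm:large}, $\delta$ denotes a number such that
\begin{equation}\label{eq:gap}
0<\delta\le\sqrt\rho-\sqrt\gamma .
\end{equation}

\subsection{General Form}

By the Cauchy-Schwarz inequality, a fixed array $g$ has expected score at most $\sqrt{\gamma n}\,\|g\|$. Theorem~\ref{thm:nec} requires a score close to $\sqrt{\rho n}\,\|g\|$, but for an array that is selected after the noise is seen. The next lemma shows that such a selection does not help if the array can be nearly determined without seeing any one block of positions.

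For an integer $b\le n$, fix a partition of $\{1,\dots,n\}$ into $b$ blocks, each of size at most $2n/b$. Write $g_B$ for the restriction of $g$ to the block $B$.

\begin{lem}\label{lem:block}
For each block $B$, let $\mathcal G_B$ be a set of at most $b$ nonnegative arrays on $B\times\ff_q$ that is determined by $(e_i)_{i\notin B}$. With probability at least $1-b^2\exp(-\delta^2n/(2b))$, there is no nonzero array $g$ such that $g_B\in\mathcal G_B$ for all $B$ and
\begin{equation}\label{eq:over}
\sum_{i=1}^ng_i(e_i)\ge(\sqrt\rho-\delta/2)\sqrt n\,\|g\|.
\end{equation}
\end{lem}

\begin{IEEEproof}
Suppose that $g$ is such an array, and put $Z_B=\sum_{i\in B}\big(g_i(e_i)-\sum_ap_i(a)g_i(a)\big)$. By (\ref{eq:gap}) and two applications of the Cauchy-Schwarz inequality,
\[
\sum_BZ_B\ge\frac\delta2\sqrt n\,\|g\|\ge\frac\delta2\sqrt{\frac nb}\sum_B\|g_B\|.
\]
So some block has $g_B\neq0$ and $Z_B\ge(\delta/2)\sqrt{n/b}\,\|g_B\|$.

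Now fix $B$, condition on the errors outside $B$, and fix a nonzero member $g_B$ of $\mathcal G_B$. The terms of $Z_B$ are independent and have mean zero, and the squared lengths of their ranges sum to at most $\|g_B\|^2$. By Hoeffding's inequality \cite{HO}, the last inequality has probability at most $\exp(-\delta^2n/(2b))$. A union bound over the members of $\mathcal G_B$ and over the blocks finishes the proof.
\end{IEEEproof}

We apply the lemma to the following subspaces. Fix an integer $s\ge1$. Let $W(t)$ be the $K$-span of the elements of $\Lambda$ that are divisible by $Y^s$ and have weighted degree at most $t$. Define $W_B(t)$ in the same way, with $\bigcap_{i\notin B}\Lambda_i(e_i)$ in place of $\Lambda$. The increasing family $W_B(\cdot)$ is determined by the errors outside $B$. Multiplication by $\prod_{i\in B}(X-x_i)^\lambda$ restores the omitted constraints and does not change a $K$-span. Therefore
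\begin{equation}\label{eq:sand}
W(t)\subseteq W_B(t)\subseteq W(t+\Delta),\qquad \Delta=2\lambda n/b .
\end{equation}

\subsection{Strong Converse}

The next theorem covers every way of choosing among the polynomials of least degree. It even allows the degree to exceed the minimum by a constant fraction of $n$.

\begin{thm}\label{thm:main}
Assume (\ref{eq:gap}). Take any assignment of size $\lambda$ and any transmitted message $f$. The probability that $Y-f$ divides some interpolation polynomial of weighted degree at most $d+\delta\sqrt\rho\,n/4$ is at most
\[
b^2\exp\Big(-\frac{\delta^2n}{2b}\Big),\qquad\text{where } b=\Big\lceil\frac{16\lambda^2}{\delta\rho^{3/2}}\Big\rceil .
\]
In particular, this bounds the probability that the transmitted codeword is on the ASD list.
\end{thm}

\begin{IEEEproof}
If $b>n$ the bound exceeds $1$, so assume $b\le n$. Put $s=1$, $\epsilon=\delta/(2\sqrt\rho)\le1/2$ and $h=\epsilon\kappa$. Then $h/2=\delta\sqrt\rho\,n/4$ and $d+h\le2\lambda n$. The choice of $b$ gives
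\[
L\Delta\le\frac{4\lambda^2n}{\rho b}\le\frac h2 .
\]

Suppose that the event in the theorem occurs, and let $t_j=d+h/2+j\Delta$. The spaces $W(t_0)\subseteq\dots\subseteq W(t_L)$ are nonzero. They consist of multiples of $Y$, so their dimensions are at most $L$. Hence $W(t_j)=W(t_{j+1})$ for some $j<L$. Call this space $W$ and let $r$ be its dimension. By (\ref{eq:sand}),
\begin{equation}\label{eq:same}
W=W_B(t_j)\quad\text{for every block }B.
\end{equation}

Since $t_j\le d+h$, Theorem~\ref{thm:nec} applies to $W$. It gives $D\ge\kappa r>0$, and so $rh\le\epsilon D$. Therefore
\[
\sum_iG_i^W(e_i)=D-rh\ge(1-\epsilon)D\ge(\sqrt\rho-\delta/2)\sqrt n\,\|G^W\|.
\]
Thus $G^W$ is nonzero and satisfies (\ref{eq:over}).

Let $\mathcal G_B$ consist of the restrictions to $B$ of the matrices $G^U$, where $U$ runs over the nonzero spaces in the family $W_B(\cdot)$. These spaces are nested, so there are at most $L\le b$ of them. The set $\mathcal G_B$ is determined by the errors outside $B$, and by (\ref{eq:same}) it contains the restriction of $G^W$. The theorem now follows from Lemma~\ref{lem:block}.
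\end{IEEEproof}

\begin{cor}\label{cor:cap}
Consider RS codes and additive channels with $n\to\infty$, $k/n\to R>0$ and $\gamma\to\gamma_0$.
\begin{enumerate}
\item If $R<\gamma_0$, then ASD with $\ell=\infty$ and the proportional assignment of a large enough constant size lists the transmitted codeword with probability tending to $1$.
\item If $R>\gamma_0$, then for all assignments of size $\lambda=o(\sqrt{n/\log n})$ and all caps $\ell$, this probability tends to $0$. For bounded $\lambda$ it is exponentially small in $n$.
\end{enumerate}
\end{cor}

\begin{IEEEproof}
The first part is known \cite{KV}, \cite[Sect.~IV]{DB}. The score has mean at least $n(\lambda\gamma-1)$, while Lemma~\ref{lem:KV} gives $d\le n\sqrt{\rho(\lambda^2\gamma+\lambda)}$. For large $\lambda$ the difference is at least a positive constant times $\lambda n$, and Hoeffding's inequality applies. For the second part, use Theorem~\ref{thm:main} with a fixed $\delta<\sqrt R-\sqrt{\gamma_0}$. Then $b=O(\lambda^2)=o(n/\log n)$.
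\end{IEEEproof}

\subsection{A Closer Look at the Threshold}

Throughout this subsection the rate is fixed, $n\to\infty$, and $\lambda=o(\sqrt{n/\log n})$.

\begin{expl}
The typewriter channel of \cite{DB} has noise probabilities $0.8$ and $0.2$, and the two-error channel has $0.8$, $0.1$ and $0.1$. The supremum of the rates achieved by ASD is exactly $0.68$ for the first and $0.66$ for the second. It does not matter which field elements occur as errors.
\end{expl}

\begin{expl}
The $q$-ary symmetric channel with error probability $\tau$ has $\gamma=(1-\tau)^2+\tau^2/(q-1)$. Since $q\ge n$, GS decoding and every other assignment fail with probability tending to $1$ when $\tau>1-\sqrt R$. In characteristic greater than $k$, the algorithm of \cite{BCPZZ} (see \cite[Thm.~1.1]{HKS}) lists the transmitted codeword with high probability, in time $q^{O(1)}$, for every $\tau<1-R$. So the two interpolation methods differ on typical errors as well as in their worst-case guarantees.
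\end{expl}

The conclusion of \cite{DB} raises the matter of gains at high rates. Suppose that every position has the same error probability $\tau\le1/2$ and that there is no further reliability information. Then $\gamma\le(1-\tau)^2+\tau^2$, with equality for the typewriter channel. For $R>1/2$, the supremum of the values of $\tau$ that ASD tolerates on such channels is therefore
\[
\tfrac12\big(1-\sqrt{2R-1}\big)=1-\sqrt R+\tfrac18(1-R)^2+O\big((1-R)^3\big).
\]
Thus the largest possible gain over the GS radius is of second order in $1-R$.

\subsection{Reliability Information}

Suppose that the receiver also observes a variable $z$, and that given $z$ the errors are independent of each other and of the codeword. Our bounds are uniform in the $p_i$ and $m_i$, so they can be applied conditionally on $z$. The assignment may then be an arbitrary function of all of $z$.

\begin{expl}
Let $q=2^u$, and send the binary image of the code over a fixed binary-input memoryless symmetric channel that is not noiseless. Let $y$ be the vector of hard decisions, with ties broken by fair coins. Let $z$ consist of the magnitudes of the log-likelihood ratios. If $\pi$ denotes the error probability of a bit given its magnitude, then
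\[
\mathbb E\gamma=\big(\mathbb E[\pi^2+(1-\pi)^2]\big)^u .
\]
This tends to $0$, since $u\ge\log_2n$. So with assignments of size $o(\sqrt{n/\log n})$, ASD fails with probability tending to $1$ at every fixed positive rate.
\end{expl}

\begin{expl}
Take any memoryless channel with input alphabet $\ff_q$. Transmit $c+w$, where $w$ is uniform and known to the receiver, and let $z$ be the output. Put $y=-w$ and $e=-(c+w)$. Given $z$, the $e_i$ are independent, and $p_i(a)$ is the posterior probability of the channel input $-a$. Theorem~\ref{thm:main} therefore covers every rule that assigns multiplicities of size at most $\lambda$ to channel inputs as a function of $z$. Here $\gamma$ is the average squared norm of the columns of the posterior matrix.
\end{expl}

\section{Multiplicities of Unrestricted Size}\label{sec:large}

Theorem~\ref{thm:main} gives nothing once $\lambda$ reaches $\sqrt n$. For such assignments we study the \emph{order} of $f$ in $Q$, that is, the largest $j$ for which $(Y-f)^j$ divides $Q$.

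Dividing out this power and substituting $Y=f$ gives a nonzero polynomial of degree at most $d$ with at least $\sum_im_i(e_i)-jn$ zeros, counted with multiplicity. Hence $j\ge(\sum_im_i(e_i)-d)/n$. At a fixed rate below $\gamma$, the estimates in the proof of Corollary~\ref{cor:cap} show that the proportional assignment with large $\lambda$ gives, with high probability, an order that is at least a positive constant times $\lambda$. We show that no assignment does this above $\gamma$.

\begin{lem}\label{lem:lip}
If $W\subseteq U\subseteq V$, then $|G_i^U(\beta)-G_i^W(\beta)|\le\lambda(\dim U-\dim W)$ for all $i$ and $\beta$.
\end{lem}

\begin{IEEEproof}
Let $u=\dim U-\dim W$. The number $C_i(W,\beta)$ is the dimension of the image of $W^\circ$ in $V^\circ/\Lambda_i(\beta)$. The module $U^\circ$ is generated by its direct summand $W^\circ$ and $u$ further elements. Each of these generates a submodule of dimension at most $\lambda$ in the quotient, which is annihilated by $(X-x_i)^\lambda$. So $C_i(U,\beta)-C_i(W,\beta)$ lies in $[0,\lambda u]$ for every $\beta$. The same then holds for $C_i(U)-C_i(W)$, and subtraction gives the claim.
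\end{IEEEproof}

\begin{thm}\label{thm:large}
Assume (\ref{eq:gap}), let $0<\sigma\le1$, and put $\xi=\delta\rho\sigma$. Take any $\lambda$, any assignment of size $\lambda$ and any transmitted message $f$. The probability that $f$ has order at least $\sigma\lambda$ in some interpolation polynomial of weighted degree $d$ is at most
\[
b^2\exp\Big(-\frac{\delta^2n}{2b}\Big),\qquad\text{where } b=\big\lceil3200\,\xi^{-2}\ln(6/\xi)\big\rceil .
\]
\end{thm}

\begin{IEEEproof}
Again we may assume $b\le n$. Put
\[
s=\lceil\sigma\lambda/2\rceil,\qquad h=\delta\kappa s/4,\qquad \eta=\xi/24,\qquad H=\lceil96\,\xi^{-1}\ln(6/\xi)\rceil .
\]
Then $\xi\lambda n/8\le h\le\lambda n$. Since $b\ge32H/\xi$, we have $H\Delta\le h/2$. Also $(1+\eta)^H\ge\exp(\eta H/2)\ge36/\xi^2$.

Suppose that $Q\in\Lambda$ has weighted degree $d$ and that $f=0$ has order at least $\sigma\lambda$ in $Q$. This order is at least $2s-1$. Consider the polynomials $Q\,(v/Y)^j$ for the integers $0\le j\le h/(2n)$. They are divisible by $Y^s$, because $h/(2n)<s$. They lie in $\Lambda$, because at each interpolation point division by $Y$ lowers the multiplicity by at most one and multiplication by $v$ raises it by one. Their weighted degrees are at most $d+h/2$, and their $Y$-degrees are distinct. Therefore
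\[
\dim W(d+h/2)\ge h/(2n)\ge\xi\lambda/16 .
\]

Let $t_0$ be the least multiple of $\Delta$ that is at least $d+h/2$, and let $t_j=t_0+j\Delta$. Since $\dim W(t_H)\le L\le2\lambda/\rho$, the ratio $\dim W(t_H)/\dim W(t_0)$ is at most $32/\xi^2$. So there is $j<H$ with
\[
\dim W(t_{j+1})\le(1+\eta)\dim W(t_j).
\]
Put $W=W(t_j)$ and $r=\dim W$. We have $0<t_j\le d+h\le b\Delta$. Thus Theorem~\ref{thm:nec} applies, and $D\ge\kappa rs$ gives $D>0$ and $rh\le\delta D/4$.

For a subspace $U$ define the array
\[
\widehat G_i^U(a)=\max\{0,\ G_i^U(a)-\lambda\eta\dim U\}.
\]
Let $g$ be the array that agrees with $\widehat G^{W_B(t_j)}$ on each block $B$. By (\ref{eq:sand}), the space $W_B(t_j)$ contains $W$ and has dimension at most $(1+\eta)r\le2r$. Lemma~\ref{lem:lip} then gives
\[
G_i^W(a)-3\lambda\eta r\le g_i(a)\le G_i^W(a).
\]
In particular $\|g\|\le\|G^W\|$. Since $3\lambda\eta rn=\xi\lambda rn/8\le rh$, we obtain
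\[
\sum_ig_i(e_i)\ge D-2rh\ge(1-\delta/2)D\ge(\sqrt\rho-\delta/2)\sqrt n\,\|g\|.
\]
So $g$ is nonzero and satisfies (\ref{eq:over}).

Finally, let $\mathcal G_B$ consist of the restrictions to $B$ of $\widehat G^{W_B(t)}$ for $t=\Delta,2\Delta,\dots,b\Delta$. This set has at most $b$ members, is determined by the errors outside $B$, and contains $g_B$. Lemma~\ref{lem:block} completes the proof.
\end{IEEEproof}

The bound does not involve $\lambda$. Fix $\delta$, note that $\rho\ge\delta^2$, and take $\sigma=A\ln n/\sqrt n$ with a large enough constant $A=A(\delta)$. The bound then tends to $0$. So with high probability the order of the transmitted message is $O(\lambda\log n/\sqrt n)$, however fast $\lambda$ grows.

\section{Conclusion}

Dependencies among the interpolation constraints can raise the rate achieved by a particular multiplicity assignment. For memoryless additive noise and assignments of size $o(\sqrt{n/\log n})$, they cannot raise it above $\gamma$. Within this class the proportional assignment, which was designed for the score condition, approaches the best rate of the actual decoder. The bounds are asymptotic in nature, and their constants are too large to say anything at lengths such as $n=255$.

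Two cases remain open. For larger multiplicities, Theorem~\ref{thm:large} does not exclude that the transmitted message is a root of small positive order. For channels that are not additive given the reliability information, our converse needs a random coset, and we do not know whether a uniformly random codeword of the code itself suffices.

\end{document}
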